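# A characterization of fast exact Bayesian filters in dynamical models with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petetin and Desbouvries embedded the linear Gaussian jump Markov system in a class of pairwise Markov models with the same transition and likelihood densities, and gave a sufficient condition for exact filtering in this class. We ask which members can be filtered exactly by any finite-dimensional recursion at all. We first show that, when regime paths are identifiable, such a recursion exists if and only if a bounded bank of merged Kalman filters is exact. Under assumptions met by their two examples, we then obtain a dichotomy, decided by finitely many algebraic equations. Either the observations form a switching autoregression of finite order and filtering is exact for every prior, or there is no exact filter for almost every prior. Their condition is the case of order one. We also construct a class of order two, which exists at every noise level when the observation matrices are injective.

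## I. Introduction

### A. Background

Let $x_k\in\mathbb R^m$ be a hidden state, $y_k\in\mathbb R^p$ an observation and $r_k\in\{1,\dots,K\}$ a hidden Markov regime. The physical properties of the problem are the densities

$$p(x_k|x_{k-1},r_k=j)=\mathcal N(x_k;F_jx_{k-1},Q_j),\qquad p(y_k|x_k,r_k=j)=\mathcal N(y_k;H_jx_k,R_j).\tag{1}$$

With independent noises, (1) defines the Jump Markov State Space System (JMSS). Its filtering density is a mixture of $K^{k+1}$ Gaussians. This mixture is commonly approximated by merging components, as in the Generalized Pseudo-Bayesian (GPB) algorithms [2], [3].

Another approach is to change the model. Pieczynski [4] found switching models in which the posterior moments obey a closed recursion, and Gaussian versions were developed in [5], [6]. Petetin and Desbouvries [1] described a class of Pairwise Markov Chains (PMC) with jumps which keep (1), and singled out those to which this recursion applies. In all these exact filters, $(r_k,y_k)$ is a Markov chain.

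Less is known about necessity. For hidden Markov chains, the existence of a finite-dimensional filter for the whole posterior is tied to exponential families [7], [8]. These results do not cover [1], where the moments are computable although the mixture keeps growing. Björk [9] studied jumping parameters in continuous time. NP-hardness results [10] concern worst-case instances, and do not decide the case of a given model. To our knowledge, no necessary and sufficient condition is available for the models of [1].

### B. Contributions of this paper

We ask whether [1] found all the exactly filterable models in its class. The answer has three parts.

1. In a conditionally Gaussian PMC with identifiable regime paths, if any finite-dimensional exact filter exists, then a bounded merging algorithm is exact.
2. Under three assumptions on (1), the exactly filterable models of the class are those of finite order, as defined below. The condition of [1] is necessary when certain matrices $C_{ij}$ are invertible. In particular, the JMSS itself has no exact filter for almost every prior.
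3. When the $H_j$ are injective, the class always contains a model with $C_{ij}=0$. Its whole posterior is a mixture of $K^2$ Gaussians.

Section II treats general conditional PMC models, and Section III the physically constrained ones. Section IV illustrates the results on the examples of [1]. Proofs are in the appendices.

## II. Exact filters in conditional PMC models

### A. A brief review of the models

The model is time-homogeneous, its covariance matrices are positive definite, and the initial and transition probabilities of $\{r_k\}$ are positive. The *prior* is $x_0\sim\mathcal N(m_0,P_0)$, independent of the regimes, and $y_0$ is drawn from (1). Given the regimes, $z_k=(x_k,y_k)$ is a Markov chain. When $(r_{k-1},r_k)=(i,j)$, its transition is

$$\mathcal N(z_k;B_{ij}z_{k-1},\Sigma_{ij}),\qquad B_{ij}=\begin{bmatrix}F^1_{ij}&F^2_{ij}\\H^1_{ij}&H^2_{ij}\end{bmatrix},\quad \Sigma_{ij}=\begin{bmatrix}\Sigma^{11}_{ij}&\Sigma^{12}_{ij}\\\Sigma^{21}_{ij}&S_{ij}\end{bmatrix}.\tag{2}$$

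Along a given regime path we write $B_t$ for $B_{r_{t-1}r_t}$, and so on. Dropping the indices, (2) factorizes as

$$\mathcal N(y_k;H^1x_{k-1}+H^2y_{k-1},S)\;\mathcal N(x_k;Cx_{k-1}+Dy_{k-1}+Gy_k,W),\tag{3}$$

where $G=\Sigma^{12}S^{-1}$, $C=F^1-GH^1$, $D=F^2-GH^2$ and $W=\Sigma^{11}-GSG^T$.

The *physically constrained* models [1, Prop. 5] are given by

$$F^1_{ij}=F_j-F^2_{ij}H_i,\qquad H^1_{ij}=H_jF_j-H^2_{ij}H_i,$$

$$\Sigma_{ij}=\begin{bmatrix}Q_j&Q_jH_j^T\\H_jQ_j&R_j+H_jQ_jH_j^T\end{bmatrix}-\begin{bmatrix}F^2_{ij}\\H^2_{ij}\end{bmatrix}R_i\begin{bmatrix}F^2_{ij}\\H^2_{ij}\end{bmatrix}^T.\tag{4}$$

The parameter $\theta=\{F^2_{ij},H^2_{ij}\}$ is *admissible* if every $\Sigma_{ij}$ is positive definite. The JMSS is $\theta=0$.

For every admissible $\theta$, given the regimes, $\{x_k\}$ is a Markov chain with the transitions (1), and $v_k=y_k-H_{r_k}x_k$ is $\mathcal N(0,R_{r_k})$ and independent of $x_{0:k}$ [1, Props. 4 and 6]. The exact filter of [1] requires

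$$H^1_{ij}=0\quad\text{for all }i,j.\tag{5}$$

### B. Exact filters and equivalent paths

An *exact filter of dimension $N$* is a recursion

$$s_0=\phi_0(y_0),\qquad s_k=\phi_k(s_{k-1},y_k)\in\mathbb R^N,$$

with continuous maps $\phi_k$, such that $s_k$ determines the predictive density $p(y_{k+1}|y_{0:k})$. This density is the normalizing constant in Bayes' rule, and the filters of [1], [4]–[6] all produce it.

The maps may depend on the model and on the prior, and no limit is put on their cost. Continuity rules out storing several real numbers in the digits of one.

**Remark 1.** In a JMSS with constant $H$ and $R$,

$$\nabla_{y_k}\log p(y_k|y_{0:k-1})=R^{-1}\big(H\,\mathrm E(x_k|y_{0:k})-y_k\big).$$

In that case, a continuous recursion which returns only $\mathrm E(x_k|y_{0:k})$ is already an exact filter in our sense.

For a path $\omega=r_{0:k}$, let $p_\omega$ be the Gaussian density of $y_{0:k}$ given $\omega$. For a continuation $\sigma=r_{k+1:k+n}$, write $y^+=y_{k+1:k+n}$ and define the *predictor*

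$$\kappa_{\omega,\sigma}(y^+|y_{0:k})=p(y^+|y_{0:k},\omega\sigma).$$

Two paths of the same length are *equivalent* if they end in the same regime and have the same predictor, as a function of $(y_{0:k},y^+)$, for every $\sigma$. Equivalent paths remain equivalent when the same regime is appended to both. The classes do not depend on the data.

The *merging filter* keeps one weighted Gaussian per class. Its step at time $k$ is as follows.

- **S.1** For each class at time $k-1$ and each value of $r_k$, perform a Kalman step in (2) and update the weight by Bayes' rule.
- **S.2** Replace the components which fall in the same class by one Gaussian with their total weight and their overall mean and covariance.

**Proposition 1.** *The merging filter returns the exact values of $p(y_{k+1}|y_{0:k})$, $p(r_k|y_{0:k})$ and $\mathrm E(x_k|y_{0:k},r_k)$. If the number of classes is bounded in $k$, it is an exact filter of finite dimension.*

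The proof is in Appendix A.

### C. A converse

We use an identifiability assumption.

**(A)** There is an integer $\beta$ such that, for every $k$, at most $\beta$ paths $r_{0:k}$ share the same density $p_\omega$.

**Proposition 2.** *Suppose that model (2) satisfies (A) and has an exact filter of dimension $N$. Put $d=N(N+3)/2$. At every time, the number of distinct $n$-step predictors is at most*

$$\beta K^n(\beta K)^{d(d+1)}.\tag{6}$$

*Moreover, the number of classes is bounded in $k$.*

The proof is in Appendix B. It needs no stability, observability or invertibility assumption.

## III. Exact filters in physically constrained PMC models

### A. Main result

We make three assumptions on (1).

- **P.1** $H_j=H$ for all $j$, $H$ has rank $p$, and $HF_1,\dots,HF_K$ are distinct.
- **P.2** Each $F_j$ is invertible, and every finite product of the $F_j$ has spectral radius at most 1.
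- **P.3** The only row vector $u$ with $uF_1=\dots=uF_K$ is $u=0$.

P.3 says that the jumps act on every direction of the state. Some such assumption is needed, since without jumps the Kalman filter is always exact. The covariances $Q_j$ and $R_j$ are arbitrary.

We say that a model has *order at most $L$* if, for every path $r_{0:L}$,

$$p(y_L|x_0,y_{0:L-1},r_{0:L})\ \text{ does not depend on }x_0.\tag{7}$$

By the Markov property, $\{y_k\}$ is then an autoregression of order $L$ with coefficients determined by $r_{k-L:k}$, and (7) also holds for larger $L$. Order one is condition (5).

**Proposition 3.** *Assume P.1–P.3, and let $\theta$ be any admissible parameter.*

1. *If the model has order at most $L$, it has an exact filter for every prior. The GPB algorithm which merges the paths sharing their last $L$ regimes returns exactly the predictive density, the regime probabilities, $\mathrm E(x_k|y_{0:k})$ and $\mathrm E(x_kx_k^T|y_{0:k})$.*
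2. *If the model has no finite order, then for Lebesgue-almost every $(m_0,P_0)$ it has no exact filter of any dimension.*

The proof is in Appendix C.

### B. Discussion

Condition (7) can be made explicit. Let $Z_t=(H^1_t)^TS_t^{-1}H^1_t$. Starting from $\Pi_0=0$ and $\Psi_0=I$, set

$$\Psi_t=C_t(I+\Pi_{t-1}Z_t)^{-1}\Psi_{t-1},\qquad \Pi_t=C_t(I+\Pi_{t-1}Z_t)^{-1}\Pi_{t-1}C_t^T+W_t.\tag{8}$$

**Proposition 4.** *The order is at most $L$ if and only if $H^1_L\Psi_{L-1}=0$ for every path $r_{0:L}$. A finite order never exceeds $K\binom{3m}{m}+1$.*

The proof is in Appendix D. The dichotomy is therefore decided by finitely many algebraic equations in $\theta$.

**Corollary 1.** *Assume P.1–P.3. For each admissible $\theta$ and almost every prior, the following hold.*

1. *If every $C_{ij}$ is invertible, an exact filter exists if and only if (5) holds.*
2. *If $\theta=0$, so that the model is the JMSS, no exact filter exists.*
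3. *If $m=p=1$, an exact filter exists if and only if $H^1_{K+1}C_K\cdots C_1=0$ along every path $r_{0:K+1}$.*

*Proof.* In case 1, every $\Psi_t$ is invertible. In the JMSS, $C_{ij}=(I+Q_jH^TR_j^{-1}H)^{-1}F_j$ is invertible and $H^1_{ij}=HF_j\ne0$.

In the scalar case, $\Psi_t$ is a nonzero multiple of $C_t\cdots C_1$. Any $K$ consecutive transitions contain a cycle. If the stated product is nonzero, repeating this cycle gives arbitrarily long nonzero products. ∎

**Remark 2.** Exceptional priors do occur. Take $m=p=1$, $H=R_j=1$, distinct $F_j=a_j$ with $0<a_j^2<1/2$, $Q_j=1-a_j^2$ and $F^2_{ij}=H^2_{ij}=-a_j$. Then $H^1_{ij}=2a_j$ and $C_{ij}=a_j/(1-a_j^2)$, so the order is infinite. However, both rows of $B_{ij}$ equal $(2a_j,-a_j)$. For the prior $\mathcal N(0,1)$, induction shows that the $y_k$ are independent $\mathcal N(0,2)$ variables and $\mathrm E(x_k|y_{0:k})=y_k/2$.

### C. A second class of exact filters

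Corollary 1 shows that new exact filters must have some $C_{ij}$ singular. We now obtain $C_{ij}=0$ by giving the measurement noise a suitable autocorrelation. Assumptions P.1–P.3 are not needed here.

Suppose that every $H_j$ has rank $m$, and let $T_j$ be the pseudo-inverse of $R_j^{-1/2}H_j$. Define

$$X_{ij}=-T_j^TQ_j^{-1}F_jT_i,\qquad \Delta_{ij}=2\Big(I+\big(I+4X_{ij}X_{ij}^T\big)^{1/2}\Big)^{-1}X_{ij},$$

$$F^2_{ij}=0,\qquad H^2_{ij}=R_j^{1/2}\Delta_{ij}R_i^{-1/2}.\tag{9}$$

**Proposition 5.** *The parameter (9) is admissible for all $F_j,Q_j,R_j$. It gives $C_{ij}=0$, so the order is at most two. For every prior and every $k\ge1$,*

$$p(x_k|y_{0:k})=\sum_{i,j}w_k(i,j)\,\mathcal N\big(x_k;\mu_k(i,j),W_{ij}\big),\qquad \mu_k(i,j)=D_{ij}y_{k-1}+G_{ij}y_k,$$

*where the weights $w_k(i,j)=p(r_{k-1}=i,r_k=j|y_{0:k})$ satisfy*

$$w_{k+1}(j,l)\propto p(l|j)\sum_i w_k(i,j)\,\mathcal N\big(y_{k+1};H^1_{jl}\mu_k(i,j)+H^2_{jl}y_k,\ S_{jl}+H^1_{jl}W_{ij}(H^1_{jl})^T\big).$$

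The proof is in Appendix E. The matrix equation solved by $\Delta_{ij}$ is familiar from entropic optimal transport between Gaussians [11].

## IV. A step by step illustration

### A. Scalar model with jumps

Let $F_j=a_j$, $H=b\ne0$ and $R_j=R$, with $K\ge2$. Assumptions P.1–P.3 hold when the $a_j$ are distinct and $0<|a_j|\le1$. Corollary 1 then lists all exactly filterable models. They include (5), the new model (9), and combinations of the two.

Put $\varepsilon_j=R/(b^2Q_j)$. Consider the Kullback–Leibler divergence from the PMC to the JMSS, per transition into regime $j$. Its minimum under (5) is [1, Sec. IV-A]

$$\mathcal D_1=-\tfrac12\log\Big(1-\frac{a_j^2\varepsilon_j}{1+\varepsilon_j}\Big).$$

Under (9), $\{v_k\}$ is an autoregression with variance $R$ and coefficient $\Delta_{ij}$, independent of the states. Since $X_{ij}=-a_j\varepsilon_j$, the divergence is

$$\mathcal D_2=-\tfrac12\log(1-\Delta_{ij}^2)=\tfrac12\log\frac{1+\sqrt{1+4a_j^2\varepsilon_j^2}}2.$$

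As $\varepsilon_j\to0$, we have $\mathcal D_1\sim a_j^2\varepsilon_j/2$, whereas $\mathcal D_2\sim a_j^2\varepsilon_j^2/2$. For the parameters of [1], where $b=R=1$, the formulas give:

| Regime | $\mathcal D_1$ | $\mathcal D_2$ |
|---|---|---|
| $a=1$, $Q=3$ | 0.144 | 0.048 |
| $a=\pm0.9$, $Q=10$ | 0.038 | 0.004 |

### B. Target tracking

Write the planar position and velocity as complex numbers. Let $T$ be the sampling period and $\varphi\in(0,\pi)$ the turn angle per step. The three regimes of [1] are

$$F_1=\begin{bmatrix}1&T\\0&1\end{bmatrix},\qquad F_2=\begin{bmatrix}1&T(e^{\mathrm i\varphi}-1)/(\mathrm i\varphi)\\0&e^{\mathrm i\varphi}\end{bmatrix},\qquad F_3=\overline{F_2}.$$

P.2 holds by triangularity. The ratio of the two entries in the second column of $F_2-F_1$ has imaginary part $\frac T2\big(\cot\frac\varphi2-\frac2\varphi\big)\ne0$. This column and its conjugate therefore span $\mathbb C^2$, which gives P.3. P.1 holds whether the whole state or only the position is measured.

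Take first $H=R=I$, as in [1]. Condition (5) requires $I+Q_1-F_1F_1^T$ to be positive definite, which fails when the process noise is small. Model (9) remains available.

If only the position is measured, (5) has no solution, because $HF_1$ does not vanish on $\ker H$. Hence every model with invertible $C_{ij}$ has no exact filter for almost every prior.

## V. Conclusion

Under P.1–P.3, the exactly filterable models of the class of [1] are precisely those of finite order. Order one is the known case. Order two contains an explicit filter with no restriction on the noise levels.

Our necessity results concern recursions which determine the predictive density. We have extended them to recursions for the conditional mean alone only in the setting of Remark 1. We have not determined whether the equations of Proposition 4 have an admissible solution for position-only tracking.

## Appendix A. Proof of Proposition 1

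Given $z_k$, $r_k$ and $\sigma$, the vector $y^+$ has law $\mathcal N(Ox_k+O'y_k,\Omega)$, where the matrices depend only on $r_k$ and $\sigma$. Fix $y_{0:k}$. A component $\mathcal N(\mu,P)$ for $x_k$ then predicts

$$y^+\sim\mathcal N(O\mu+O'y_k,\ OPO^T+\Omega).\tag{10}$$

Consider the components $\mathcal N(\mu_a,P_a)$ of one class, with relative weights $\alpha_a$. They all give the same law (10), say $\mathcal N(\hat y,\Omega')$. In particular, $O\mu_a$ does not depend on $a$. The merged moments therefore satisfy

$$O\bar\mu=O\mu_a,\qquad \bar PO^T=\sum_a\alpha_aP_aO^T.\tag{11}$$

Thus the merged Gaussian gives this law too. Observing $y^+$ does not change the $\alpha_a$, so the conditional mean of $x_k$ under the mixture is

$$\sum_a\alpha_a\big(\mu_a+P_aO^T\Omega'^{-1}(y^+-\hat y)\big)=\bar\mu+\bar PO^T\Omega'^{-1}(y^+-\hat y).$$

This is its conditional mean under the merged Gaussian. The same holds for later states, whose conditional means given $(x_k,y^+,\sigma)$ are affine in $x_k$.

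A merge therefore changes neither the joint law of future regimes and observations nor these conditional means. The Kalman descendants of the merged component have the same predictors as those of the original components, so the argument can be repeated at each time. Finally, S.1 and S.2 are continuous in the stored weights, moments and last observation. ∎

## Appendix B. Proof of Proposition 2

Fix $k$ and $n$, and write $y=y_{0:k}$. List the distinct $n$-step predictors as $\kappa_a=\mathcal N(y^+;A_ay+b_a,\Omega_a)$, for $1\le a\le\nu$. Then

$$p(y^+|y)=\frac{\sum_a\alpha_a(y)\kappa_a(y^+|y)}{\sum_a\alpha_a(y)},\qquad \alpha_a(y)=\sum_{\omega,\sigma:\ \kappa_{\omega,\sigma}=\kappa_a}p(\omega\sigma)\,p_\omega(y).\tag{12}$$

Iterating the filter shows that $s_k$ determines this mixture. As in the classical theory of sufficient statistics, we begin by bounding a Jacobian rank.

**1) A rank bound.** We claim that the map

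$$\Theta(y)=\big(A_ay,\ \log(\alpha_a(y)/\alpha_1(y))\big)_{a\le\nu}$$

has rank at most $N$ everywhere.

Otherwise its rank exceeds $N$ on an open set. Choose a point of this set where the pairs $(A_ay+b_a,\Omega_a)$ are distinct. Near that point they stay in disjoint neighborhoods. Distinct Gaussian densities are linearly independent [12], so locally the mixture (12) determines $\Theta(y)$.

Now $\Theta$ is injective on a small disc of dimension $N+1$. Hence $s_k$ is a continuous injection of this disc into $\mathbb R^N$, which contradicts invariance of domain.

Applying the claim at time $t<k$ with horizon $k-t$ gives a matrix $V_t$ with at most $N$ rows such that

$$\text{every predictor from time }t\text{ to time }k\text{ depends on }y_{0:t}\text{ only through }V_ty_{0:t}.\tag{13}$$

**2) From sums to single paths.** Each $p_\omega$ is a positive multiple of $e^q$, where $q$ is a polynomial of degree two with $q(0)=0$. Order these polynomials lexicographically by their coefficients. This order is compatible with addition. Let $q_a$ be the largest exponent occurring in $\alpha_a$.

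By step 1, the exterior product of any $N+2$ vectors $(\alpha_a,\nabla\alpha_a)$ vanishes identically. Expand such a product. Its largest exponent is the sum of the corresponding $q_a$. The coefficient of that exponential is a positive multiple of the exterior product of the vectors $(1,\nabla q_a)$.

Exponentials of distinct polynomials without constant term are linearly independent over the polynomials, as one sees by comparing their growth along a generic ray. So this coefficient vanishes. Consequently, the gradients of

$$\mathcal A=\operatorname{span}\{q_a-q_1\}$$

span at most $N$ dimensions at each point.

**3) The dimension of $\mathcal A$.** We use a standard maximal-rank argument. Let $\mathcal U(y)=\{\nabla q(y):q\in\mathcal A\}$, and let its largest dimension $N'\le N$ be attained at $y^0$. Then $\mathcal U(y)$ varies continuously near $y^0$.

The polynomials with $\nabla q(y^0)=0$ form a subspace of codimension $N'$. For such a $q$ and any vector $h$,

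$$(\nabla^2q)h=\epsilon^{-1}\nabla q(y^0+\epsilon h)\in\mathcal U(y^0+\epsilon h).$$

Letting $\epsilon\to0$ shows that the symmetric matrix $\nabla^2q$ has its range in $\mathcal U(y^0)$. This matrix determines $q$. Hence

$$\dim\mathcal A\le N'+N'(N'+1)/2\le d.$$

**4) Counting the leading densities.** Let $\mathcal L$ be the set of Gaussian densities with exponents $q_a$. Arrange their marginals on $y_{0:t}$, for $-1\le t\le k$, in a tree with leaf set $\mathcal L$. By (A), each node has at most $\beta K$ children. We bound the number of branching nodes above a given leaf $g$.

Let $\mathcal L_t$ consist of the leaves with the same marginal as $g$ on $y_{0:t}$. Let $\mathcal A_t$ be the span, modulo constants, of $\log(g'/g)$ for $g'\in\mathcal L_t$. These spaces decrease from $\mathcal A_{-1}=\mathcal A$ to $\mathcal A_k=0$. Call $u$ a branching time if $\mathcal L_u\ne\mathcal L_{u-1}$.

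Suppose that $s<t$ and $\mathcal A_s=\mathcal A_t\ne0$. The generators of $\mathcal A_t$ are log-ratios of predictors from time $t$. By (13), all elements of $\mathcal A_s$ therefore depend on $y_{0:t}$ only through $V_ty_{0:t}$.

Take $g'\in\mathcal L_s$. Subtracting the log-ratio of the predictors shows that the ratio of the marginals of $g'$ and $g$ on $y_{0:t}$ is a function of $V_ty_{0:t}$. So $g'$ and $g$ give the same Gaussian conditional law of $y_{0:t}$ given $V_ty_{0:t}$.

It follows that the vector $\mathbf m(g')$ of first and second moments of $y_{0:t}$ is a fixed affine function of the first and second moments of $V_ty_{0:t}$. The differences $\mathbf m(g')-\mathbf m(g)$ thus span at most $d$ dimensions.

For each branching time $u\in(s,t]$, choose $g_u\in\mathcal L_{u-1}\setminus\mathcal L_u$. Its moments agree with those of $g$ on $y_{0:u-1}$, but not on $y_{0:u}$. The vectors $\mathbf m(g_u)-\mathbf m(g)$ are therefore linearly independent, and $(s,t]$ contains at most $d$ branching times.

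There are at most $d$ maximal intervals on which $\mathcal A_t$ is constant and nonzero. Each accounts for at most $d$ branching times, and one more at its exit. Hence

$$|\mathcal L|\le(\beta K)^{d(d+1)}.$$

A given density occurs in at most $\beta K^n$ of the sums $\alpha_a$. This proves (6).

**5) From predictors to classes.** For each last regime, consider the pairs $(\mu,P)$, with $P$ symmetric, such that $O\mu=0$ and $OPO^T=0$ for all continuations of length $n$. These finite-dimensional spaces decrease with $n$ and do not depend on $k$. They are constant from some $n_0$ on.

By (10), a class is determined by its last regime and its $K^{n_0}$ predictors of horizon $n_0$. So (6) bounds the number of classes uniformly in $k$. ∎

## Appendix C. Proof of Proposition 3

### 1) Finite order is sufficient

Under (7), for $k\ge L$, the density $p(y_k|y_{0:k-1},r_{0:k})$ depends on the past only through $y_{k-L:k-1}$ and $r_{k-L:k}$. Paths sharing their last $L$ regimes are thus equivalent, and Appendix A applies to the GPB partition.

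The innovation $\iota_k=y_k-\mathrm E(y_k|y_{0:k-1},r_{0:k})$ is independent of $z_{k-L}$. Hence $\operatorname{Cov}(x_k,\iota_k)=\operatorname{Cov}(x_k,\iota_k|z_{k-L})$ depends only on $r_{k-L:k}$.

For a given $r_k$, all paths in a group therefore have the same innovation, innovation covariance and Kalman gain. By (11), so does their merged Gaussian. The Kalman step applies to each of them the same maps $\mu\mapsto F^1\mu+\text{const}$ and $P\mapsto F^1P(F^1)^T+\text{const}$. These maps commute with moment matching, so the second moments are exact too.

### 2) Generic priors

Suppose that two paths have the same $r_0$ and first differ at time $t$. Their means of $y_t$ differ by

$$H(F_j-F_{j'})F_{r_{t-1}}\cdots F_{r_1}m_0,\qquad j\ne j'.$$

By P.1 and P.2, all these vectors are nonzero for almost every $m_0$. Then (A) holds with $\beta=K$.

The coefficients of each predictor are rational functions of $(m_0,P_0)$, and there are countably many pairs of predictors. Outside a null set of priors, paths which are equivalent for that prior are therefore equivalent for every prior.

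Fix a prior outside these null sets, and suppose that it admits an exact filter. By Proposition 2, there are at most $M$ classes at each time. We must show that the order is finite.

Call $\omega=r_{0:k}$ *saturating* if, for every $\sigma$, the density $p(y^+|x_0,y_{0:k},\omega\sigma)$ does not depend on $x_0$. We first produce one saturating path.

### 3) The score of the initial state

Put $\Phi_t=F_{r_t}\cdots F_{r_1}$, so that $\mathrm E(y_t|x_0,\omega)=H\Phi_tx_0$. Write

$$\nabla_{x_0}\log p(y_{0:k}|x_0,\omega)=\sum_t\Lambda_t(\omega)y_t-J(\omega)x_0,$$

with $\Lambda_t(\omega)=0$ for $t>k$. These matrices are uniquely determined by

$$\sum_t\Lambda_t\operatorname{Cov}(y_t,y_s|x_0,\omega)=(H\Phi_s)^T\quad(s\le k),\qquad J=\sum_t\Lambda_tH\Phi_t.\tag{14}$$

**Lemma 1.** *If $\omega$ is not saturating and is equivalent to $\omega'$ for every prior, then $\Lambda(\omega)=\Lambda(\omega')$ and $J(\omega)=J(\omega')$.*

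*Proof.* Choose $\sigma$ such that $\mathrm E(y^+|x_0,y,\omega\sigma)=Yx_0+Ay$ with $Y\ne0$. Under the prior $(m_0,\epsilon P)$,

$$\mathrm E(y^+|y,\omega\sigma)=Ym_0+Ay+\epsilon\,YP(\Lambda y-Jm_0)+O(\epsilon^2).$$

Compare this with the expansion for $\omega'$. Order zero gives $Y=Y'$. Order one gives

$$YP\big((\Lambda-\Lambda')y-(J-J')m_0\big)=0$$

for all positive definite $P$, hence for all symmetric $P$. A nonzero row of $Y$, multiplied by these matrices, spans all row vectors. The conclusion follows. ∎

The next lemma is a form of the classical forgetting property of least-squares estimation [13]. We prove it because we make no observability assumption.

**Lemma 2.** *There are a path $w$ from regime 1 to regime 1, with $l\ge1$ transitions, and constants $c>0$ and $\vartheta<1$, with the following property. Let $\pi$ contain $n\ge1$ copies of $w$ with no transition in common, the last of which ends $\pi$. Then every extension $\omega$ of $\pi$ satisfies*

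$$\sup_t\|\Lambda_t(\omega)-\Lambda_t(\pi)\|+\|J(\omega)-J(\pi)\|\le c\,\vartheta^n.$$

*Proof.* For a sequence $x_{0:k}$, define residuals

$$e_t=(x_t,0)-B_t(x_{t-1},0),\qquad |e_t|^2=e_t^T\Sigma_t^{-1}e_t,$$

and set $e_t=0$ for $t>k$. Fix a unit vector $x_0$ and minimize the cost $\sum_t|e_t|^2$ over $x_{1:k}$.

Marginalizing a Gaussian amounts to minimizing its quadratic form. Thus $x_0^TJx_0$ equals the minimal cost plus $x_0^TH^TR_{r_0}^{-1}Hx_0$. Differentiating the minimized form in $y_t$ at $y=0$ gives

$$\Lambda_t^Tx_0=\big[B_{t+1}^T\Sigma_{t+1}^{-1}e_{t+1}\big]_y-\big[\Sigma_t^{-1}e_t\big]_y,\tag{15}$$

where $[\cdot]_y$ denotes the last $p$ coordinates. For $t=0$, the second term is replaced by $+R_{r_0}^{-1}Hx_0$.

For a path $\sigma$ starting in regime 1, let $\mathcal X(\sigma)$ be the subspace of initial states from which all residuals can be made zero. It shrinks when $\sigma$ is extended. Put $\mathcal X=\bigcap_\sigma\mathcal X(\sigma)$. Choose $w$ with $\dim\mathcal X(w)$ minimal, and extend it to end in regime 1.

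By minimality, any trajectory with zero residuals along $w$ can be continued with zero residuals along every path. Its end point therefore lies in $\mathcal X$. By linear algebra there is a constant $c_1$ such that, whenever $w$ occupies $[s,s+l]$,

$$\operatorname{dist}(x_{s+l},\mathcal X)^2\le c_1\sum_{s<t\le s+l}|e_t|^2.\tag{16}$$

From any state $x$ in regime 1, one can join in one step the zero-residual trajectory issued from the projection of $x$ on $\mathcal X$. This costs at most $c_2\operatorname{dist}(x,\mathcal X)^2$, whatever the later regimes. Enlarging $c_2$, the total minimal cost is also at most $c_2$, since one can take $x_1=\dots=x_k=0$.

For the minimizer along $\pi$, let $\mathcal R_s=\sum_{t>s}|e_t|^2$. On each copy of $w$, optimality and (16) give

$$\mathcal R_{s+l}\le c_1c_2(\mathcal R_s-\mathcal R_{s+l}),$$

so $\mathcal R_{s+l}\le\eta\mathcal R_s$ with $\eta=c_1c_2/(1+c_1c_2)<1$. By (16) on the last copy, the final state has squared distance at most $c_1c_2\eta^{n-1}$ from $\mathcal X$.

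The minimal cost for $\omega$ therefore exceeds that for $\pi$ by at most $c_1c_2^2\eta^{n-1}$. By least-squares orthogonality, this excess equals $\sum_t|e_t(\omega)-e_t(\pi)|^2$. Together with (15), this proves the lemma with $\vartheta=\sqrt\eta$. ∎

### 4) Existence of a saturating path

Suppose that no path is saturating. By Lemma 1, $(\Lambda,J)$ takes at most $M$ values on the paths of any given length.

Let $\mathcal P$ be the set of infinite paths which end with $www\cdots$. Along a path of $\mathcal P$, Lemma 2 shows that the pairs $(\Lambda,J)$ of the initial segments converge. It also shows that $\Lambda_t$ decays geometrically in $t$, uniformly over these segments.

By P.2 and the properties recalled after (4), $\Phi_t$ and $\operatorname{Cov}(y_t|x_0)$ grow at most polynomially along such a path. Both identities (14) therefore pass to the limit.

There are at most $M$ distinct limits, since $M+1$ distinct limits would give $M+1$ distinct values at a large finite time. By Lemma 2, the limits for paths beginning with $w^n$ lie within $2c\vartheta^n$ of each other. So for $n$ large enough, **all paths of $\mathcal P$ beginning with $w^n$ have the same limit $(\Lambda,J)$.**

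Take the path $www\cdots$ and a time $t>nl$. Define

$$U_t=\sum_{s\ge t}\Lambda_sHF_{r_s}\cdots F_{r_{t+1}},$$

where the empty product is $I$. Replace $r_t$ by an arbitrary regime $j$. This changes neither $\Lambda$ nor $J$, and (14) reads

$$J=\sum_{s<t}\Lambda_sH\Phi_s+U_tF_j\Phi_{t-1}.$$

Since $\Phi_{t-1}$ is invertible, $U_tF_j$ does not depend on $j$. By P.3, $U_t=0$. Hence $\Lambda_tH=U_t-U_{t+1}F_{r_{t+1}}=0$. As $H$ has rank $p$, we get $\Lambda_t=0$ for all $t>nl$.

Every finite extension $w^n\sigma$ is an initial segment of a path of $\mathcal P$. Because $\Lambda$ vanishes after time $nl$, the limiting identities show that $(\Lambda,J)$ solves the finite system (14) both for $w^n$ and for $w^n\sigma$. Their scores are therefore equal.

The difference of these scores is $\nabla_{x_0}\log p(y^+|x_0,y_{0:nl},w^n\sigma)$. So $w^n$ is saturating, which is a contradiction.

### 5) From one path to all long paths

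Let $\pi$ be saturating, with $q$ transitions. Suppose that a path contains $\pi$ on $[t,t+q]$, and let $k\ge t+q$. By the Markov property, its innovation at time $k+1$ is a linear function of $y_{t:k+1}$ and is independent of $z_{0:t}$.

Put $k=M(q+2)+q$. Take any path $\omega=r_{0:k}$ and any next regime $j$. For $t=0,q+2,\dots,M(q+2)$, let $\omega^t$ be obtained by overwriting $r_{t:t+q}$ with $\pi$. Two of these $M+1$ paths are equivalent, say $\omega^s$ and $\omega^t$ with $s<t$. They have the same innovation $\iota$ at time $k+1$, and it is a linear function of $y_{t:k+1}$ only.

Work conditionally on $\omega^sj$, and write

$$\mathrm E(\iota|z_{0:t-1})=Ux_{t-1}+Vv_{t-1}.$$

The innovation is independent of $x_s$, and $v_{t-1}$ is independent of $x_{0:t-1}$. Hence

$$0=\mathrm E(\iota|x_s)=UF_{r_{t-1}}\cdots F_{r_{s+1}}x_s,$$

which gives $U=0$. Next, $0=\operatorname{Cov}(\iota,y_{t-1})=VR_{r_{t-1}}$ gives $V=0$.

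Thus $\iota$ is uncorrelated with $(z_{t-1},y_{t:k})$, and so independent of it. Therefore $p(y_{k+1}|z_{t-1},y_{t:k})$ does not depend on $z_{t-1}$.

This density involves only the regimes $r_{t-1:k+1}$, on which $\omega^sj$ and $\omega j$ agree. By the Markov property, (7) holds for $\omega j$. The order is at most $k+1$. ∎

## Appendix D. Proof of Proposition 4

Run the Kalman filter for (3) with $x_0$ known. Its covariance is $\Pi_t$, and the coefficient of $x_0$ in its mean is $\Psi_t$. The coefficient of $x_0$ in the mean of the density (7) is thus $H^1_L\Psi_{L-1}$.

For the bound, consider the $\binom{3m}{m}$ maximal minors of $[I,\Pi,\Psi]$. Up to sign, they are the minors of all orders of $[\Pi,\Psi]$, and they include the entries of $\Psi$. One step of (8) consists of three operations:

1. Pass to $[I+\Pi Z,\Pi,\Psi]$, and multiply on the left by $(I+\Pi Z)^{-1}$.
2. Replace $[\Pi,\Psi]$ by $C[\Pi,\Psi]\operatorname{diag}(C^T,I)$.
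3. Pass to $[I,\Pi+W,\Psi]$.

By the Cauchy–Binet formula, each operation acts linearly on the minors, apart from the nonzero factor $\det(I+\Pi Z)^{-1}$. The linear maps depend only on the transition.

We finish with the usual dimension argument for weighted automata. Take one copy of the space of minors for each regime. Let $\mathcal V_n$ be the span, in their direct sum, of the vectors reached by paths with at least $n$ transitions. These spaces decrease, and $\mathcal V_{n+1}$ is the sum of the images of $\mathcal V_n$ under the transition maps. The sequence is therefore constant from $n^*=K\binom{3m}{m}$ on.

The condition $H^1\Psi=0$ is linear in the minors. If it holds on some $\mathcal V_n$, it holds on $\mathcal V_{n^*}$. ∎

## Appendix E. Proof of Proposition 5

With $F^2=0$, the transition defined by (4) is

$$\mathcal N(x_k;F_jx_{k-1},Q_j)\,\mathcal N(v_k;H^2v_{k-1},\Xi),\tag{17}$$

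where

$$\Xi=R_j-H^2R_i(H^2)^T=R_j^{1/2}(I-\Delta\Delta^T)R_j^{1/2}.$$

The matrices $X$ and $\Delta$ have the same singular vectors. A singular value $s$ of $X$ corresponds to $\delta=2s/(1+\sqrt{1+4s^2})$, which satisfies $\delta<1$ and $\delta/(1-\delta^2)=s$. Hence $\Xi$ is positive definite, $\theta$ is admissible, and $(I-\Delta\Delta^T)^{-1}\Delta=X$.

Compute the mixed derivative in $(x_k,x_{k-1})$ of the log-transition density from (3) and from (17). This gives

$$W^{-1}C=Q_j^{-1}F_j+H_j^T\Xi^{-1}H^2H_i=Q_j^{-1}F_j+(R_j^{-1/2}H_j)^TX(R_i^{-1/2}H_i)=0.$$

By (3), $x_k$ given $(y_{0:k},r_{0:k})$ then has law $\mathcal N(\mu_k(i,j),W_{ij})$. Integrating the first factor of (3), at time $k+1$, against this law gives the weight recursion. ∎
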